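# Three Gaussian Features Suffice: A Fixed Dictionary Is Asymptotically Optimal for Reversible Knowledge Expansion without Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-to-dictionary mapping adds a token to a language model without changing the transitions of any other token, and each addition can be undone. We determine what these two guarantees cost when the softmax head has limited width. In our model, the logit rows of $m$ new tokens share $d$ unknown Gaussian features, each token comes with $n$ samples, and the risk is the squared logit error. Either guarantee alone allows vanishing risk with $d$ extra head dimensions. We prove that for $d\ge3$, no learner with both guarantees beats the best dictionary of the same width chosen before seeing any data. The bound has the exact constant, up to an error $O(\sqrt{n\log m/m})$, and it holds for every update rule. For isotropic features and $m\gg n\log m$, any fixed relative error therefore requires a head whose width is linear in the vocabulary size $T$. The threshold is sharp: for $d=2$ and $m$ polynomial in $n$, expected extra width $O(\sqrt T)$ suffices as $n\to\infty$. We also give nearly matching bounds when rows may drift slightly or may depend on a few other tokens.

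## 1 Introduction

A deployed language model has to absorb new words and entities. Fine-tuning can do this, but it disturbs earlier behavior and is hard to retract. Pethkar, Xiong, Shang and Li (2026) address both difficulties by treating the model as a Markov transition matrix and each new token as a new row. They express that row through an existing embedding dictionary, using only the token's own data. Nothing else in the model moves, and the token can be removed at any time.

Their analysis assumes that the dictionary already expresses every new token. They leave open the scaling behavior at limited capacity and the trade-offs between algorithms in that regime. The difficulty appears as soon as new tokens share a few features that the pretrained model lacks. Joint training finds those features and spends one dimension on each. A fixed dictionary has to cover every direction in which they might lie. This leads to our question:

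> *Can a model of limited width acquire new shared features while keeping both zero forgetting and reversibility?*

No representational obstacle stands in the way. If the true rows were available, storing each one exactly would satisfy both guarantees and use one dimension per feature. With estimated rows, a learner can use shared randomness to round separate estimates into a common subspace. We show that this works for one or two features. From three features on, it gains nothing.

Our contributions, all under the Gaussian feature model of Section 2, are as follows.

- **Optimality of a fixed dictionary (§3.1).** With at least three features, every reversible zero-forgetting learner with $D$ extra dimensions has risk at least $\Lambda(D)$, up to an error that vanishes when $m\gg n\log m$. Here $\Lambda(D)$ is the error of the best fixed dictionary. With four or more features, a head that adapts to the data is strictly worse. For weak signals, the exact result carries over to the KL risk.
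- **A sharp threshold (§3.2).** With two features and polynomially many tokens, expected extra width $O(\sqrt{T/\delta})$ gives relative risk $\delta$ as $n\to\infty$.
- **The value of relaxing the guarantees (§3.3, §3.4).** When $d\ge3$, beating the dictionary with a history-independent learner requires rows to move on the scale of the noise. Letting each row depend on $k\le d-3$ other tokens, chosen independently of the data, removes at most a fraction $k/d$ of the risk. We give learners that nearly attain both bounds.

Section 2 defines the model, Section 3 states the results, and Section 4 works out an example. Sections 5 and 6 cover related work and limitations. All proofs are in Appendix A.

## 2 Problem Setup and Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$. For a linear map $M$, the adjoint is $M^*$, the operator norm is $\|M\|$, and the Frobenius norm is $\|M\|_F$. Inner products of maps are Frobenius inner products. All projections are orthogonal.

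### 2.1 Markov Matrices with a Softmax Head

Let $\mathcal V$ be a vocabulary of size $T\ge2$. A transition row is $\mathrm{softmax}(y)$ for a logit vector $y$ in $\mathcal L=\mathbb R^T/\mathbb R\mathbf 1$, and we also call $y$ a row. Let $L_0\subseteq\mathcal L$ be the span of the pretrained rows. Fix a base row $b\in L_0$, put $\pi=\mathrm{softmax}(b)$, and give $\mathcal L$ the Fisher inner product
$$\langle y,y'\rangle=\mathrm{Cov}_{j\sim\pi}(y_j,y'_j).$$
Near $b$, the KL divergence between two rows is $\frac12\|y-y'\|^2$ to second order.

All rows produced by a linear softmax head lie in a subspace whose dimension is at most the head's width (Yang et al., 2018). A model that keeps its pretrained rows and assigns rows $y_1,\dots,y_m$ to new tokens therefore needs the *extra width*
$$W=\dim\big(L_0+\mathrm{span}\{y_1,\dots,y_m\}\big)-\dim L_0 .$$
For a bilinear model, this many extra dimensions also suffice. We place no other restriction on the architecture.

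### 2.2 Knowledge Expansion with New Features

As in Pethkar et al. (2026), each new token $u\in[m]$ has a transition distribution $q^{(u)}$ on $\mathcal V$.

**Assumption 1 (Gaussian features).** Fix a linear map $A:\mathbb R^p\to\mathcal L$ and $\tau\ge0$. Let $G\in\mathbb R^{p\times d}$ and $\xi_u\in\mathbb R^p$ have standard Gaussian entries, and let $a_u$ be uniform on the unit sphere of $\mathbb R^d$, all independent. Then
$$\theta_u=b+A(Ga_u+\tau\xi_u),\qquad q^{(u)}=\mathrm{softmax}(\theta_u).$$
The dataset $x_u\in\mathcal V^n$ consists of $n$ independent draws from $q^{(u)}$. The learner knows everything except $G$, the $a_u$ and the $\xi_u$.

The columns of $AG$ are the $d$ shared features. Their covariance $\Sigma=AA^*$ is arbitrary and describes what is known about them in advance. The parameter $\tau$ gives each token an individual component. When $\tau=0$, the true rows need at most $d$ extra dimensions. The risk of the rows obtained by inserting $x_1,\dots,x_m$ is
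$$R=\frac1m\sum_{u=1}^m\mathbb E\|y_u-\theta_u\|^2 .$$

Let $P_0$ project onto $L_0^\perp$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $P_0\Sigma P_0$. Define
$$\Lambda(D)=\sum_{i>D}\lambda_i .$$
Let $L_D$ be the span of $L_0$ and eigenvectors for $\lambda_1,\dots,\lambda_D$, and let $\Pi_D$ project onto $L_D$. If $N_{uj}$ counts the occurrences of token $j$ in $x_u$, put $\hat\theta_u=(\log(1+N_{uj}))_{j\in\mathcal V}$.

By *token-to-dictionary mapping* we mean the rule $y_u=\Pi_D\hat\theta_u$. It writes each new row as a combination of the pretrained rows and $D$ further rows chosen in advance. It is a version of the mapping of Pethkar et al. that is linear in the logits and has no sparsity constraint.

### 2.3 Zero Forgetting and Reversibility

A *learner* accepts any finite sequence of requests. A request either inserts a token with a dataset in $\mathcal V^n$ or deletes a token inserted earlier. After each request, the learner outputs a row for every new token present. Token names carry no information. The learner may be randomized, may store all data, and may change all its parameters.

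**Definition 1.** A learner has *zero forgetting* if no request changes the row of any other token. It is *reversible* if inserting a list of tokens and then deleting some of them gives rows with the same joint law as inserting only the survivors.

Reversibility is exact unlearning in the distributional sense (Ginart et al., 2019), applied to the rows. Token-to-dictionary mapping has both properties.

**Lemma 1.** *For every reversible zero-forgetting learner, there is a random table $\omega=(\varphi_u(x))_{u\in[m],\,x\in\mathcal V^n}$ such that, for every input $(x_1,\dots,x_m)$, the learner's rows have the law of $(\varphi_1(x_1),\dots,\varphi_m(x_m))$. The same holds for a learner without deletions if insertions never change earlier rows and the law of the rows does not depend on the order of insertion.*

We may thus write $y_u=\varphi_u(x_u)$, with a *seed* $\omega$ that is independent of the variables in Assumption 1. Let $P$ project onto the orthogonal complement of $L_0+\mathrm{span}\{y_1,\dots,y_m\}$. The quantity
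$$\Gamma=\mathbb E\big\|(P-\mathbb E[P\mid\omega])A\big\|_F^2$$
measures how much the head's subspace depends on the data.

## 3 Main Results

Throughout, Assumption 1 holds, $m\ge2$, and $D\ge0$ is an integer with $\Lambda(D)>0$. Let
$$J=\mathbb E\sum_{i=1}^p\mathrm{Var}_{j\sim q^{(1)}}\big((Ae_i)_j\big)\le\frac{\operatorname{tr}\Sigma}{\min_j\pi_j}$$
be the mean Fisher information of one sample, where $e_1,\dots,e_p$ is the standard basis. Define the noise level $\nu$ and the error $\varepsilon_{m,n}$ by
$$\nu^2=\max\Big\{\tau^2,\frac{\Lambda(D)}{nJ\|\Sigma\|}\Big\},\qquad \Delta=\big(1+\sqrt{2\log m}\big)\sqrt{\frac{(1+\tau^2)\,T\operatorname{tr}\Sigma}{m}},\qquad \varepsilon_{m,n}=\Big(1+\frac2\nu\Big)\Delta .$$
With the other parameters fixed, $\varepsilon_{m,n}=O(\sqrt{n\log m/m})$. If $\tau>0$, then $\varepsilon_{m,n}=O(\sqrt{\log m/m})$ uniformly in $n$.

The *polynomial regime* is the limit $n\to\infty$ with $m=\lceil n^K\rceil$, for a fixed $K>1$ and with all other parameters fixed. In this regime $\varepsilon_{m,n}\to0$.

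### 3.1 Three or More Features

**Theorem 1.** *Let $d\ge3$. Every reversible zero-forgetting learner with $\mathbb EW\le D$ satisfies*
$$\sqrt R\ \ge\ \sqrt{\Lambda(D)+\Big(1-\frac3d\Big)\Gamma}\ -\ \varepsilon_{m,n}.$$
*Token-to-dictionary mapping has $W\le D$ and $R\to(1+\tau^2)\Lambda(D)$ as $n\to\infty$, uniformly in $m$. In particular, for $\tau=0$ the optimal risk in the polynomial regime converges to exactly $\Lambda(D)$.*

The proof is in Appendices A.2 and A.3. By Lemma 1, the lower bound also covers order-independent zero-forgetting learners that never delete.

The limit $\Lambda(D)$ does not depend on $d$, so the learner gains nothing from the fact that the tokens share only three features. For $d\ge4$, any sequence of learners attaining the limit has $\Gamma\to0$. In this sense, every optimal learner chooses its head before seeing the data.

Here is the idea, for $\tau=0$, $b=0$ and $L_0=\{0\}$. Fix the seed, and let $\psi(v)$ be the mean output for a token with true row $Av$. Sampling noise hides small changes of $v$. The head must therefore contain, approximately, the range of the Jacobian $\nabla\psi(Ga)$, including the derivatives in directions outside the feature subspace. Hence the average of $\nabla\psi(Ga)$ over $a$ has rank about $D$ at most, and its squared distance from $A$ is about $\Lambda(D)$ at least.

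It remains to bound this distance between derivatives by the risk. Differentiation multiplies the squared norm of a Hermite component of degree $j$ by $j$. Averaging over $a$ multiplies it by $\mathbb E\langle a,a'\rangle^{j-1}$, where $a'$ is an independent copy of $a$. In three dimensions $\langle a,a'\rangle$ is uniform on $[-1,1]$, so the second factor is $1/j$ for odd $j$ and zero for even $j$. The product never exceeds one.

The result transfers to the KL divergence, the loss used by Pethkar et al.

**Corollary 1.** *Let $d\ge3$ and $\tau=0$, and generate the tokens with $\sigma A$ in place of $A$. Let $R^*_{\rm KL}$ be the infimum of $\frac1m\sum_u\mathbb E\,D_{\rm KL}(q^{(u)}\,\|\,\mathrm{softmax}(y_u))$ over reversible zero-forgetting learners with $\mathbb EW\le D$. In the polynomial regime, $\liminf_n R^*_{\rm KL}>0$ for every $\sigma>0$. As $\sigma\to0$, both $\liminf_nR^*_{\rm KL}$ and $\limsup_nR^*_{\rm KL}$ equal $\frac{\sigma^2}{2}(\Lambda(D)+o(1))$, where $\Lambda$ is computed from $A$.*

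### 3.2 One or Two Features

Theorem 1 does not follow merely from tokens being learned separately. With fewer features, separately learned rows can be coordinated.

**Theorem 2.** *Let $d\in\{1,2\}$, $\tau=0$ and $\delta\in(0,1)$. There is a reversible zero-forgetting learner such that, in the polynomial regime,*
$$\limsup R\le\delta\operatorname{tr}\Sigma,\qquad \limsup\mathbb EW\le C\,(T/\delta)^{(d-1)/2},$$
*where $C$ is an absolute constant.*

The learner rounds the direction of each estimated row to a shared random codebook and keeps its length. A great circle meets $O(\sqrt{T/\delta})$ cells of this codebook on average. See Appendix A.5.

### 3.3 Trading Forgetting for Accuracy

We now keep reversibility and let rows move. A learner is *history independent* if its rows are a function of a seed $\omega$ and the list of datasets currently present. Let $y_u^{\rm solo}$ be the row it gives to $u$ when $u$ is the only new token, and define the *drift*
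$$F=\frac1m\sum_{u=1}^m\mathbb E\|y_u-y_u^{\rm solo}\|^2 .$$
This is the mean squared change of a row when the other new tokens are deleted. If the learner also ignores the order of the list, it is the mean squared change of the first token's row as the others arrive.

**Theorem 3.** *Let $d\ge3$. Every history-independent learner with $\mathbb EW\le D$ satisfies*
$$\sqrt R+\Big(1+\frac1\nu\Big)\sqrt F\ \ge\ \sqrt{\Lambda(D)}-\varepsilon_{m,n}.$$
*Conversely, for any $1\le d\le D$ and $\eta\in[0,1]$, there is a history-independent learner with $W\le D$ such that, as $n\to\infty$ and uniformly in $m$,*
$$\sqrt R\le(1-\eta+\tau)\sqrt{\Lambda(D-d)}+o(1),\qquad \sqrt F\le\eta\,\tau\sqrt{\Lambda(D-d)}+o(1).$$

For $\tau>0$ and $m,n\to\infty$, the frontier is thus
$$\sqrt R+\sqrt F/\tau=\sqrt{\Lambda(D)},$$
up to terms of relative order $\tau$ and a shift of $D$ by $d$. Drift on the scale of the noise removes almost all of the risk, and much smaller drift removes almost none. The case $\tau=0$, $\eta=1$ shows that reversibility alone allows vanishing risk with $d$ extra dimensions.

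### 3.4 Mapping to Other New Tokens

Another relaxation lets a token be mapped to a few other new tokens, at the price of retraining it when one of them is deleted. A learner *consults $k$ tokens* if each $y_u$ is a function of the seed, of $x_u$, and of the datasets of at most $k$ other tokens selected by the seed. Training in independent shards of size $k+1$ is an example.

**Theorem 4.** *Let $d\ge k+3$ and $m>k$. Every learner that consults $k$ tokens and has $\mathbb EW\le D$ satisfies*
$$\sqrt R\ \ge\ \sqrt{(1-k/d)\,\Lambda(D)}-(2k+1)\,\varepsilon_{m,n}.$$
*Conversely, let $\tau=0$ and take any $k\le\min\{d,D\}$. There is a zero-forgetting learner that consults the first $k$ tokens inserted, has $W\le D$, and satisfies $R\le(1-k/d)\Lambda(D-k)+o(1)$ as $n\to\infty$, uniformly in $m$.*

Up to the shift of $D$ by $k$, each consulted token is worth exactly one feature as long as three features remain. The case $k=d$ shows that zero forgetting alone also allows vanishing risk with $d$ extra dimensions.

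### 3.5 Higher-order Markov Chains

The lower bounds use only one logit vector for each new token. They therefore apply to a model with any context length that is trained on the data of Assumption 1: fix a prefix, and let $y_u$ be the logits after that prefix followed by $u$. If the model can also emit new tokens, restrict its logits to $\mathcal V$. This does not increase their rank, and zero forgetting is then needed only for the next-token law conditioned on $\mathcal V$.

## 4 Example: Isotropic Features

Take $b=0$, $\tau=0$ and $\Sigma=\frac{\sigma^2}{T-1}I$. Then
$$\Lambda(D)=\sigma^2\Big(1-\frac{\dim L_0+D}{T-1}\Big).$$
The table gives the budget $D$ for limiting risk at most $\delta\sigma^2$ in the polynomial regime, assuming that $D=0$ is not enough.

| Guarantees | Features | Extra width |
|---|---|---|
| Reversibility only | any $d$ | at most $d$ |
| Zero forgetting only | any $d$ | at most $d$ |
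| Both | $d=1$ | $O(1)$ |
| Both | $d=2$ | $O(\sqrt{T/\delta})$ |
| Both | $d\ge3$ | exactly $\lceil(1-\delta)(T-1)\rceil-\dim L_0$ |

For instance, let $T-1=10^5$, $\dim L_0=4096$, $d=3$ and $\delta=1/2$. Three extra dimensions suffice under either guarantee, whereas both together require $45{,}904$.

**A direct check of the threshold.** Let $L_0=\{0\}$ and fix an orthonormal basis of $\mathcal L$. Keep the coordinates of $\hat\theta_u$ that exceed $t\sigma/\sqrt{T-1}$ in magnitude, and set the others to zero. Write $\chi_d$ for the norm of a standard Gaussian vector in $\mathbb R^d$.

In the limit, the expected fraction of coordinates ever used is at most $\mathbb P(\chi_d>t)$. The relative risk is $\mathbb E[\chi_1^2\mathbf 1\{\chi_1\le t\}]=1-\mathbb P(\chi_3>t)$. This nonlinear rule beats the fixed dictionary for $d\le2$ and meets the bound of Theorem 1 with equality at $d=3$.

## 5 Related Work

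**Vocabulary expansion.** The Markov view of language models appears in Zekri et al. (2024). The expansion problem, the notion of zero forgetting and the mapping strategy come from Pethkar et al. (2026). They prove sample bounds when the dictionary contains the target. We treat the case in which it does not, and compare the strategy with all learners that offer the same guarantees.

**Continual learning and unlearning.** The closest formulation is that of Liu, Liu and Stone (2022). They describe a tension between transfer, model size and exact unlearning, and they obtain exact unlearning by storing separate models. This follows the sharding idea of Bourtoule et al. (2021). Theorem 1 gives the exact price of a version of that tension. Hu, Duan and Zhang (2026) study certified unlearning for continual learners, and Hess et al. (2026) identify separate observation of data as a limitation distinct from forgetting.

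Other lower bounds concern stored information (Chen, Papadimitriou and Peng, 2022; Cheng, 2026; Radić, Singhal and Sanyal, 2026) or nonlinear features (Peng and Risteski, 2022). Our learners may store all their data, and our features are linear.

**Lifelong representation learning.** Balcan, Blum and Vempala (2015) and Cao, Liu and Vempala (2022) learn a shared subspace by reusing earlier tasks as features, without requiring reversibility. The learner in Theorem 4 is a simple instance of their approach. The learner in Theorem 3 is principal component analysis with shrinkage.

**Replicability and Gaussian analysis.** Rounding estimates with shared randomness is a central tool of replicable learning (Impagliazzo et al., 2022; Hopkins et al., 2024). There the goal is equal outputs on two samples from one distribution. Here it is linear dependence among the outputs for different distributions. Theorem 2 uses the Poisson sampling scheme of Li and El Gamal (2018), and its $\sqrt T$ crossing rate is familiar from Kindler et al. (2008).

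Lemma 2 is a Gaussian, dimension-free counterpart of the classical fact that integration over two-dimensional planes gains one derivative (see Strichartz, 1981). Our use of the score follows the proof of the van Trees inequality (Gill and Levit, 1995).

## 6 Discussion

Under the Gaussian feature model, with at least three features and sufficiently many tokens, token-to-dictionary mapping is asymptotically the best that any reversible zero-forgetting learner can do. Its inability to discover new shared features is a consequence of its guarantees. Theorems 3 and 4 quantify two ways out: tolerating drift at the noise level, or letting rows depend on a few other tokens.

**Limitations and future directions.**

- For $\tau=0$, our lower bounds need more tokens than samples per token. We do not know whether they persist when $n\gg m$. For $\tau>0$, they hold uniformly in $n$.
- We have no matching lower bound for Theorem 2, and its learner is not computationally efficient.
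- The exact KL constant is proved only for weak signals.
- Zero forgetting and drift count every change of a row, including a beneficial one.
- The results concern linear softmax heads. Mixtures of softmaxes would need a different argument.

## A Proofs

### A.1 Supporting Lemmas

**Proof of Lemma 1.** Insert $m$ consecutive blocks of tokens, each block containing one token for every dataset in the finite set $\mathcal V^n$. Let $\varphi_u(x)$ be the resulting row of the token with dataset $x$ in block $u$.

Fix $(x_1,\dots,x_m)$. In each block $u$, delete every token except the one with dataset $x_u$. By zero forgetting, the remaining rows are $\varphi_1(x_1),\dots,\varphi_m(x_m)$. By reversibility, they have the law of the learner's rows on $(x_1,\dots,x_m)$.

For the second claim, reorder the insertions so that these $m$ tokens come first. This does not change the law of their rows, and the later insertions do not change the rows themselves. ∎

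The next lemma is where the number three enters. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, and write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm.

**Lemma 2.** *Let $d\ge3$, let $G\in\mathbb R^{p\times d}$ be standard Gaussian, and let $M:\mathbb R^p\to\mathcal L$ be a square-integrable random linear map. Let $a$ be uniform on the unit sphere of $\mathbb R^d$ and independent of $(G,M)$. For every $C^1$ function $h:\mathbb R^p\to\mathcal L$ with bounded Jacobian $\nabla h$,*
$$\mathbb E\langle M,\nabla h(Ga)\rangle\le\|h\|_\gamma\Big(\|\mathbb EM\|_F^2+\frac3d\,\mathbb E\|M-\mathbb EM\|_F^2\Big)^{1/2}.$$

**Proof.** Write $h=\sum_{j\ge0}h_j$ for the Hermite expansion. We use three standard facts:

1. The Jacobian $\nabla h_j$ is the component of $\nabla h$ of degree $j-1$.
2. $\|\nabla h_j\|_\gamma^2=j\|h_j\|_\gamma^2$.
3. If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\mathbb E\langle g(X),g(X')\rangle=\sum_j\rho^j\|g_j\|_\gamma^2$ for every $g\in L^2(\gamma)$.

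Put $H=\mathbb E[\nabla h(Ga)\mid G]$, and let $a'$ be an independent copy of $a$. Given $a$ and $a'$, the vectors $Ga$ and $Ga'$ are standard Gaussian with cross-covariance $\langle a,a'\rangle I$. Hence
$$\mathbb E\|H\|_F^2=\sum_{j\ge1}c_j\|h_j\|_\gamma^2,\qquad c_j=j\,\mathbb E\langle a,a'\rangle^{j-1}.$$
By symmetry, $c_j=0$ for even $j$. The even moments of a coordinate on the sphere give
$$c_{2i+1}=(2i+1)\prod_{l=1}^i\frac{2l-1}{2l+d-2}=\prod_{l=1}^i\frac{2l+1}{2l+d-2}.$$
Thus $c_1=1$. For $i\ge1$, the first factor is $3/d$ and the others are at most one, so $c_{2i+1}\le3/d$. Since $\mathbb EH=\nabla h_1$, we obtain
$$\|\mathbb EH\|_F^2+\frac d3\,\mathbb E\|H-\mathbb EH\|_F^2\le\|h\|_\gamma^2 .$$
Finally, independence of $a$ gives
$$\mathbb E\langle M,\nabla h(Ga)\rangle=\langle\mathbb EM,\mathbb EH\rangle+\mathbb E\langle M-\mathbb EM,H-\mathbb EH\rangle,$$
and Cauchy–Schwarz completes the proof. ∎

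**Lemma 3.** *As $n\to\infty$, we have $\mathbb P(\|\hat\theta_u-\theta_u\|>n^{-1/8})=O(n^{-K})$ for every $K$, and $\mathbb E\|\hat\theta_u-\theta_u\|^2\to0$.*

**Proof.** Since $\theta_u$ is Gaussian, $\min_jq^{(u)}_j\ge n^{-1/4}$ outside an event of probability $e^{-\Omega(\log^2n)}$. By Hoeffding's inequality, $\max_j|N_{uj}/n-q_j^{(u)}|\le n^{-2/5}$ outside an event of probability at most $2Te^{-2n^{1/5}}$.

When both bounds hold, $\log\frac{1+N_{uj}}{nq_j^{(u)}}=O(n^{-3/20})$ for every $j$. These numbers represent $\hat\theta_u-\theta_u$, and the norm on $\mathcal L$ is at most the sup norm of any representative. This proves the first claim. For the second, apply Cauchy–Schwarz on the exceptional event, using $\|\hat\theta_u\|\le\log(1+n)$ and $\mathbb E\|\theta_u\|^4<\infty$. ∎

### A.2 A General Lower Bound

All our lower bounds follow from one inequality.

**Proposition 1.** *Let $d\ge k+3$, and let $\omega$ be a seed independent of the variables in Assumption 1. Let $y_1,\dots,y_m$ be functions of $(\omega,x_1,\dots,x_m)$ with $\mathbb EW\le D$. For each $u$, let $\mathcal N(u)\subseteq[m]\setminus\{u\}$ be a set of $k$ tokens determined by $\omega$, and let $z_u\in\mathcal L$ be a function of $(\omega,x_u,x_{\mathcal N(u)})$. Put*
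$$F=\frac1m\sum_u\mathbb E\|y_u-z_u\|^2,\qquad\kappa=1-\frac kd,\qquad\zeta=\sqrt F+\sqrt{2k+1}\,\Delta .$$
*Then*
$$\sqrt R+\Big(1+\frac1{\nu\sqrt\kappa}\Big)\zeta\ge\sqrt{\kappa\Lambda(D)}.\tag{1}$$
*If $k=0$, then also*
$$\sqrt R+\Big(1+\frac{\sqrt2}{\nu}\Big)\zeta\ge\sqrt{\Lambda(D)+(1-3/d)\Gamma}.\tag{2}$$

**Proof.** For random vectors $X_1,\dots,X_m$, write $|X_u|_{\rm av}=(\frac1m\sum_u\mathbb E\|X_u\|^2)^{1/2}$. We call $(a_u,\xi_u,x_u)$ the *triple* of token $u$.

Let $r=\mathbb E\|PA\|_F^2$. The variational characterization of eigenvalues gives
$$\|PA\|_F^2\ge\Lambda(W)\ge\Lambda(D)-\lambda_{D+1}(W-D).$$
Taking expectations shows that $r\ge\Lambda(D)$.

**Step 1: Truncate the rows.**

Put $S=(1+\tau^2)\operatorname{tr}\Sigma$ and $\beta=\sqrt S(1+\sqrt{2\log m})$, so that $\Delta=\beta\sqrt{T/m}$. Let $c(y)$ be the point nearest to $y-b$ in the ball of radius $\beta$ about the origin, and set $f_u=c(z_u)$.

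The variable $\|\theta_u-b\|$ is a $\sqrt S$-Lipschitz function of a standard Gaussian vector and has mean at most $\sqrt S$. Gaussian concentration gives
$$\mathbb P\big(\|\theta_u-b\|>\beta+t\sqrt S\big)\le e^{-t^2/2}/m\qquad(t\ge0).$$
Therefore $\mathbb E\|\theta_u-b-c(\theta_u)\|^2\le2S/m\le\Delta^2$. Since $c$ is 1-Lipschitz,
$$|\theta_u-b-f_u|_{\rm av}\le\Delta+\sqrt R+\sqrt F\le\sqrt R+\zeta .\tag{3}$$
The vector $c(y_u)$ is a multiple of $y_u-b$, so $Pc(y_u)=0$. Hence
$$|Pf_u|_{\rm av}\le\sqrt F.\tag{4}$$

**Step 2: Decouple the head from each token.**

The constructions in Steps 2–4 are made given $\omega$. Form the graph that joins each $u$ to the members of $\mathcal N(u)$. Any $j$ vertices span at most $kj$ edges, so every subgraph has a vertex of degree at most $2k$. The tokens can thus be split into $2k+1$ classes, some possibly empty, with no edge inside a class.

Fix a class $I$. Let $\mathcal F_I$ be generated by $\omega$, $G$ and the triples outside $I$. Given $\mathcal F_I$, the triples in $I$ are independent, and so are the vectors $f_u$ for $u\in I$. Redraw these triples independently given $\mathcal F_I$, recompute all rows, and let $P_I$ be the resulting value of $P$. Given $\mathcal F_I$, the projection $P_I$ has the same law as $P$ and is independent of the original triples in $I$.

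Let $C=\sum_{u\in I}f_uf_u^*$ and $\bar C=\mathbb E[C\mid\mathcal F_I]$. Then
$$\alpha_I:=\mathbb E\sum_{u\in I}\|P_If_u\|^2=\mathbb E\operatorname{tr}(P_I\bar C)=\mathbb E\operatorname{tr}(P\bar C).$$
Let $B$ be the pseudoinverse of $\bar C^{1/2}$. Almost surely, each $f_u$ with $u\in I$ lies in the range of $\bar C$. Hence
$$\operatorname{tr}\big(P(\bar C-C)\big)\le\|P\bar C^{1/2}\|_F\,\|B(\bar C-C)\|_F .$$
The first factor has mean square $\alpha_I$. For the second, conditional independence gives
$$\mathbb E\big[\|B(\bar C-C)\|_F^2\,\big|\,\mathcal F_I\big]\le\sum_{u\in I}\mathbb E\big[\|f_u\|^2\|Bf_u\|^2\,\big|\,\mathcal F_I\big]\le\beta^2\operatorname{tr}(B\bar CB)\le\beta^2T.$$
It follows that $\alpha_I\le\mathbb E\operatorname{tr}(PC)+\beta\sqrt{T\alpha_I}$, and so
$$\sqrt{\alpha_I}\le\Big(\mathbb E\sum_{u\in I}\|Pf_u\|^2\Big)^{1/2}+\beta\sqrt T.$$
Write $P_u=P_I$ for $u\in I$. Minkowski's inequality over the $2k+1$ classes, together with (4), gives
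$$|P_uf_u|_{\rm av}\le\sqrt F+\beta\sqrt{(2k+1)T/m}=\zeta .\tag{5}$$
For each $u$, the pair $(\omega,P_u)$ has the same law as $(\omega,P)$.

**Step 3: Bound the score.**

For $v\in\mathbb R^p$, let $\ell_v(x)$ be the probability of the dataset $x$ under the row $b+A(v+\tau\xi)$, averaged over a standard Gaussian $\xi$. As a function of $v$, it is positive and $C^1$ with bounded gradient. Let $s_u=\nabla_v\log\ell_v(x_u)$, evaluated at $v=Ga_u$.

The score of a mixture is the conditional expectation of the score with $\xi_u$ known. Jensen's inequality thus gives $\mathbb E\|s_u\|^2\le nJ$. If $\tau>0$, Gaussian integration by parts gives $s_u=\tau^{-1}\mathbb E[\xi_u\mid G,a_u,x_u]$, so that $\mathbb E[s_us_u^*\mid G,a_u]\preceq\tau^{-2}\mathrm{Id}$.

Let $I$ be the class of $u$. Given $(\mathcal F_I,P_u,a_u)$, the dataset $x_u$ still has law $\ell_{Ga_u}$. Using $r\ge\Lambda(D)$, we obtain
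$$\mathbb E\|P_uAs_u\|^2\le\min\{r/\tau^2,\ nJ\|\Sigma\|\}\le r/\nu^2 .\tag{6}$$

**Step 4: Apply Lemma 2.**

Fix $u$, in class $I$. The span $E$ of $\{a_{u'}:u'\in\mathcal N(u)\}$ is $\mathcal F_I$-measurable and has dimension $k$ almost surely. Write
$$a_u=a^0+\varrho\,a^1,\qquad a^0\in E,\quad a^1\in E^\perp,\quad\|a^1\|=1,\quad\varrho=\sqrt{1-\|a^0\|^2}.$$
Let $G^1$ be the restriction of $G$ to $E^\perp$. Let $\mathcal H$ be generated by $\omega$, the triples of $\mathcal N(u)$, the restriction of $G$ to $E$, and $a^0$. When $k=0$, we simply have $\mathcal H=\sigma(\omega)$, $\varrho=1$, $a^1=a_u$ and $G^1=G$.

The datasets of $\mathcal N(u)$ depend on $G$ only through its restriction to $E$. Also, $a_u$ is independent of $(\mathcal F_I,P_u)$. Two facts follow:

- Given $\mathcal H$, the map $G^1$ is a standard Gaussian $p\times(d-k)$ matrix, and $a^1$ is uniform on the unit sphere of $E^\perp$ and independent of $(G^1,P_u)$.
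- The variable $\varrho$ is independent of $P_u$, and $\mathbb E\varrho^2=\kappa$.

Let $f_u[x]$ be the value of $f_u$ when $x_u=x$. It is $\mathcal H$-measurable, and so is the function
$$h(w)=A(Ga^0+\varrho w)-\sum_{x\in\mathcal V^n}f_u[x]\,\ell_{Ga^0+\varrho w}(x).$$
This function is $C^1$ with bounded Jacobian. Since $h(G^1a^1)=\mathbb E[\theta_u-b-f_u\mid\mathcal H,G^1,a^1]$, Jensen's inequality gives
$$\mathbb E\|h\|_\gamma^2\le\mathbb E\|\theta_u-b-f_u\|^2 .\tag{7}$$
Differentiating the finite sum gives
$$\nabla h(G^1a^1)=\varrho A-\varrho\,\mathbb E[f_us_u^*\mid\mathcal F_I,P_u,a_u].$$
Take $M=\varrho P_uA$, so that $\mathbb E\|M\|_F^2=\kappa r$. Since $P_u$ is a projection,
$$\mathbb E\langle M,\nabla h(G^1a^1)\rangle=\kappa r-\mathbb E\big[\varrho^2\langle P_uf_u,P_uAs_u\rangle\big].\tag{8}$$

Set $\Gamma'=(1-3/d)\Gamma$ if $k=0$, and $\Gamma'=0$ otherwise. Apply Lemma 2 given $\mathcal H$, in dimension $d-k\ge3$. The expression under the square root in that lemma has expectation at most $\kappa r-\Gamma'$. By Cauchy–Schwarz and (7), the left side of (8) is at most
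$$\sqrt{\kappa r-\Gamma'}\;\big(\mathbb E\|\theta_u-b-f_u\|^2\big)^{1/2}.$$

**Step 5: Combine the estimates.**

Average (8) over $u$. Using $\varrho\le1$ together with (3), (5) and (6), we get
$$\kappa r\le\sqrt{\kappa r-\Gamma'}\,\big(\sqrt R+\zeta\big)+\frac{\sqrt r}{\nu}\,\zeta .\tag{9}$$
Dropping $\Gamma'$, dividing by $\sqrt{\kappa r}$ and using $r\ge\Lambda(D)$ proves (1).

For $k=0$, we have $\kappa=1$ and $0\le\Gamma'\le r$. Multiplying (9) by $\sqrt{r+\Gamma'}/r$ gives
$$\sqrt{r+\Gamma'}\le\sqrt R+\zeta+\sqrt2\,\zeta/\nu,$$
which proves (2). ∎

### A.3 Proof of Theorem 1

By Lemma 1, we may take $y_u=\varphi_u(x_u)$ without changing the joint law of the true and learned rows. Apply (2) with $z_u=y_u$. Then $F=0$ and $\zeta=\Delta$, and the lower bound follows.

For the upper bound, $\Pi_D\hat\theta_u\in L_D$, so $W\le D$. By Lemma 3, the risk converges to
$$\mathbb E\|(I-\Pi_D)\theta_u\|^2=(1+\tau^2)\Lambda(D).$$
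The risk of this rule does not depend on $m$. ∎

### A.4 Proof of Corollary 1

Write $\mathrm{kl}(\theta,y)=D_{\rm KL}(\mathrm{softmax}(\theta)\,\|\,\mathrm{softmax}(y))$. Taylor's formula gives
$$\mathrm{kl}(\theta,y)=\int_0^1(1-t)\,\mathrm{Var}_{j\sim\mathrm{softmax}(\theta+t(y-\theta))}(y_j-\theta_j)\,dt.\tag{10}$$

**Step 1: Lower bound.** For $\rho>0$, let $\mu_\rho$ be the largest constant such that $\mathrm{Var}_{j\sim\mathrm{softmax}(z)}(w_j)\ge\mu_\rho\|w\|^2$ for all $w$ and all $z$ with $\|z-b\|\le3\rho$. Then $\mu_\rho>0$, and $\mu_\rho\to1$ as $\rho\to0$. By (10) and convexity of $\mathrm{kl}$ in $y$,
$$\mathrm{kl}(\theta,y)\ge\frac{\mu_\rho}{2}\min\{\|y-\theta\|,2\rho\}^2\qquad\text{whenever }\|\theta-b\|\le\rho .$$

Given a learner, replace each row $y_u$ by the nearest point $y_u'$ in the ball of radius $\rho$ about $b$. This preserves zero forgetting and reversibility and does not increase $W$. If $\|\theta_u-b\|\le\rho$, then $\|y_u'-\theta_u\|\le\min\{\|y_u-\theta_u\|,2\rho\}$. Otherwise, $\|y'_u-\theta_u\|\le2\|\theta_u-b\|$. Theorem 1, applied to the modified learner, yields
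$$\liminf_nR^*_{\rm KL}\ge\frac{\mu_\rho}2\Big(\sigma^2\Lambda(D)-4\,\mathbb E\big[\|\theta_1-b\|^2\mathbf 1\{\|\theta_1-b\|>\rho\}\big]\Big).$$
For fixed $\sigma$, the right side is positive once $\rho$ is large. For fixed $\rho$, the last expectation is $o(\sigma^2)$ as $\sigma\to0$. Letting $\rho\to0$ afterwards gives the claimed constant.

**Step 2: Upper bound.** The function $\mathrm{kl}$ is Lipschitz in $y$, uniformly in $\theta$. By Lemma 3, the KL risk of token-to-dictionary mapping converges to $\mathbb E\,\mathrm{kl}(\theta_1,\Pi_D\theta_1)$. By (10) and dominated convergence, this is $\frac{\sigma^2}2(\Lambda(D)+o(1))$ as $\sigma\to0$. ∎

### A.5 Proof of Theorem 2

If $T=2$, the rule $y_u=\hat\theta_u$ suffices. Assume $T\ge3$.

**Step 1: Define the learner and bound its risk.** Put $s^2=\delta/(T-1)$, and let $g_w$ be the density of $N(w,s^2I)$ on $\mathcal L$. The seed is a unit-intensity Poisson process $\{(z_i,t_i)\}$ on $\mathcal L\times(0,\infty)$. Let $Z(w)$ be the point $z_i$ that minimizes $t_i/g_w(z_i)$.

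The points $(z_i,t_i/g_w(z_i))$ form a Poisson process with intensity $g_w(z)\,dz\,dt$. Hence $Z(w)$ has density $g_w$, and $\mathbb E\|Z(w)-w\|^2=\delta$.

With $w_u=\hat\theta_u-b$, set
$$y_u=\begin{cases}b+\|w_u\|\,Z(w_u/\|w_u\|)&\text{if }\|w_u\|>n^{-1/16},\\ b&\text{otherwise.}\end{cases}$$
Every row is the same function of the seed and the token's own data, so the learner is reversible and has zero forgetting. Moreover,
$$\mathbb E\|y_u-\hat\theta_u\|^2\le\delta\,\mathbb E\|w_u\|^2+n^{-1/8}.$$
Lemma 3 now gives $\limsup R\le\delta\operatorname{tr}\Sigma$.

**Step 2: Count the codewords used on a small set.** For a bounded nonempty set $B\subset\mathcal L$, let $g^+=\sup_{w\in B}g_w$ and $g^-=\inf_{w\in B}g_w$. The variable $t^*=\min_it_i/g^-(z_i)$ is exponential with rate $\int g^-$.

For every $w\in B$, we have $\min_it_i/g_w(z_i)\le t^*$. The selected point therefore satisfies $t_i\le t^*g^+(z_i)$. Exactly one point satisfies $t_i\le t^*g^-(z_i)$. Given $t^*$, the number of points with $t^*g^-(z_i)<t_i\le t^*g^+(z_i)$ is Poisson with mean $t^*\int(g^+-g^-)$. Thus
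$$\mathbb E\,\#\{Z(w):w\in B\}\le\frac{\int g^+}{\int g^-}.\tag{11}$$

Suppose that $B$ is a two-dimensional disc of radius $s$. The Gaussian factors orthogonal to the disc cancel. After rescaling, the ratio in (11) is the ratio for the unit disc in $\mathbb R^2$ with unit variance, which is an absolute constant $C_0$.

By dominated convergence, the ratio for the $2n^{-1/16}$-neighborhood of the disc is at most $2C_0$ for large $n$. By translation and rotation invariance, this holds for all such discs at once.

**Step 3: Cover the feature subspace.** By Lemma 3 and a union bound, with probability $1-o(1)$ we have $\|w_u-AGa_u\|\le n^{-1/8}$ for all $u\in[m]$. On this event, every argument passed to $Z$ lies within $2n^{-1/16}$ of the unit sphere of $\mathrm{range}(AG)$.

That sphere is covered by two discs of radius $s$ if $d=1$, and by at most $8/s$ such discs if $d=2$. The cover depends only on $G$, which is independent of the seed. The extra width is at most the number of codewords used, and it is always at most $T$. Hence
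$$\mathbb EW\le16\,C_0\,s^{-(d-1)}+o(1)\le16\,C_0\,(T/\delta)^{(d-1)/2}+o(1).\qquad∎$$

### A.6 Proof of Theorem 3

**Step 1: Lower bound.** Apply (1) with $k=0$ and $z_u=y_u^{\rm solo}$.

**Step 2: Upper bound.** Let $Q=I-\Pi_{D-d}$ and $w_u=Q\hat\theta_u$. Let $H$ project onto a leading $d$-dimensional eigenspace of $\sum_uw_uw_u^*$, where the sum is over the tokens present and ties are broken by a fixed measurable rule. Set
$$y_u=\Pi_{D-d}\hat\theta_u+\eta Hw_u .$$
This learner is history independent and has $W\le D$. When $u$ is alone, $Hw_u=w_u$. Hence $y_u-y_u^{\rm solo}=-\eta(I-H)w_u$.

The range of $H$ fits the vectors $w_u$ in least squares at least as well as the range of $QAG$ does. Since $Qb=0$ and $\|QA\|_F^2=\Lambda(D-d)$, Lemma 3 gives
$$|(I-H)w_u|_{\rm av}\le|w_u-QAGa_u|_{\rm av}\le\tau\sqrt{\Lambda(D-d)}+o(1).$$
This proves the bound on $F$. For the risk, write
$$y_u-\theta_u=(\hat\theta_u-\theta_u)-(1-\eta)w_u-\eta(I-H)w_u .$$
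We have $|w_u|_{\rm av}\le(1+\tau)\sqrt{\Lambda(D-d)}+o(1)$ and $(1-\eta)(1+\tau)+\eta\tau=1-\eta+\tau$. The triangle inequality gives the bound on $R$. ∎

### A.7 Proof of Theorem 4

**Step 1: Lower bound.** Enlarge each consulted set to exactly $k$ tokens, and apply (1) with $z_u=y_u$. Since $d\ge k+3$, we have $1/\kappa\le1+k/3\le2k+1$. The error term is therefore at most
$$(2k+1)(1+1/\nu)\Delta\le(2k+1)\,\varepsilon_{m,n}.$$

**Step 2: Upper bound.** For the first $k$ tokens inserted, set $y_u=\hat\theta_u$. For every later token, let $y_u$ be the projection of $\hat\theta_u$ onto $L_{D-k}+\mathrm{span}\{\hat\theta_1,\dots,\hat\theta_k\}$. A deletion removes the token's row and leaves this subspace unchanged. The learner has zero forgetting, and $W\le D$.

Let $Q=I-\Pi_{D-k}$ and $u>k$. Write $a_u=\sum_{i\le k}c_ia_i+a^\perp$, with $a^\perp$ orthogonal to $a_1,\dots,a_k$. Then
$$\|y_u-\hat\theta_u\|\le\min\Big\{\|\hat\theta_u\|,\ \Big\|Q\Big(\hat\theta_u-\sum_{i\le k}c_i\hat\theta_i\Big)\Big\|\Big\}.$$
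By Lemma 3, the square of the first term is uniformly integrable in $n$, and the second term converges in probability to $\|QAGa^\perp\|$. Consequently,
$$\limsup_n\mathbb E\|y_u-\theta_u\|^2\le\mathbb E\|QAGa^\perp\|^2=(1-k/d)\,\Lambda(D-k).$$
All tokens $u>k$ have the same risk, and the risk of each of the first $k$ tokens tends to zero. The bound is therefore uniform in $m$. ∎
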